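# Error Bounds for Physics-Informed Neural Networks on Stable Constant-Coefficient ODEs: The Worst-Case Factor for Real Equations of Order $n$ Is $2n/\pi+O(1)$

Claude

*Autonomous unpublished manuscript*

## Abstract

For a stable linear ODE of order $n$ with constant coefficients, Liu, Huang and Protopapas bound the error of a network solution with exact initial data by $\varepsilon/(\lambda_1\cdots\lambda_n)$. Here $\varepsilon$ is the largest residual and the $\lambda_k$ are the decay rates. We determine how far this bound can be improved in terms of $\mu$, the minimum modulus of the characteristic polynomial on the imaginary axis. No time-independent bound valid for all networks lies below $\varepsilon/\mu$. We prove that the error is at most $n\varepsilon/\mu$. For complex coefficients and $n\ge2$, the factor $n$ cannot be lowered below $n-2+4/\pi$. For real coefficients, the optimal factor is $2n/\pi+O(1)$, although our additive constant is large. The factor previously available from control theory is $2n$, which is optimal to within $3$ for first-order systems. The lower bounds use explicit equations and tanh networks, with no restriction on width or time horizon.

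## 1 Introduction

A physics-informed neural network (PINN) is trained to make the residual of a differential equation small. Its user needs to know the error. For linear equations the two are related by a constant, and the size of this constant determines how small a residual is needed to certify a solution.

Liu, Huang and Protopapas [1] consider $p(d/dt)u=f$, where $p(s)=\prod_{k=1}^n(s+\lambda_k+i\omega_k)$. When all $\lambda_k>0$ and the initial data are exact, they show that a residual of at most $\varepsilon$ gives an error of at most $\varepsilon/\prod_k\lambda_k$. This is optimal for real roots. However, it ignores the frequencies $\omega_k$. If these are distinct and every decay rate equals a small number $\lambda$, the bound has order $\varepsilon\lambda^{-n}$, whereas the worst error has order $\varepsilon\lambda^{-1}$.

The natural replacement for $\prod_k\lambda_k$ is

$$\mu(p)=\min_{\omega\in\mathbb R}|p(i\omega)|\ \ge\ \prod_k\lambda_k .$$

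Indeed, $1/\mu(p)$ is the optimal constant between the $L_2$ norm of the residual, which is the quantity minimized in training, and the $L_2$ norm of the error. It is also a lower bound for the constant in the infinity norm. We therefore ask for the smallest factor $C_n$ such that

$$|u(t)-u^*(t)|\le C_n\,\frac{\varepsilon}{\mu} \tag{1}$$

for every stable equation of order $n$, every network with exact initial data, and every $t$. We determine $C_n$ up to an additive constant.

| Stable constant-coefficient equations, $n\ge2$ | Lower bound on $C_n$ | Upper bound on $C_n$ |
|---|---|---|
| Order $n$, real coefficients | $\frac4\pi\lfloor n/2\rfloor$ | $\min\{n,\ \frac{2n}{\pi}+C_0\}$ |
| Order $n$, complex coefficients | $n-2+\frac4\pi$ | $n$ |
| System $\mathbf u'+A\mathbf u=\mathbf f$ of size $n$, any $\ell^\alpha$ norm | $2n-3$ | $2n$ |

In the last row, $1/\mu=\sup_\omega\|(i\omega+A)^{-1}\|$. The constant $C_0$ is absolute. Our proof gives $C_0=1.5\times10^5$, so at practical orders the usable scalar factor is $n$.

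We make three contributions. First, we halve the known factor $2n$ for all stable scalar equations. Second, as our main result, we lower it to $2n/\pi+O(1)$ for real equations. Third, we construct equations showing that neither leading coefficient can be improved. The result for systems is a variant of known arguments, and we include it to show that these gains do not extend to systems.

Sections 2 and 3 describe the setting and earlier results. Section 4 proves the bounds, with two lemmas deferred to the appendices. Section 5 gives examples, and Sections 6 and 7 summarize the results and list open questions.

## 2 Background

Neural network solvers for differential equations go back to Lagaris et al. [2], and the name PINN is due to Raissi et al. [3]. As in [2], initial conditions are enforced by the reparametrization

$$u(t)=\sum_{k=0}^{n-1}u^{*(k)}(0)\frac{t^k}{k!}+t^n\,\mathrm{NN}(t), \tag{2}$$

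where $u^*$ is the exact solution. We assume that $f$ is continuous on $[0,\infty)$ and that $u$ is $C^n$. The residual is $Ru=p(d/dt)u-f$.

We call $p$ *stable* if all $\lambda_k>0$. Its Green function $g$ is defined by $\int_0^\infty e^{-st}g(t)\,dt=1/p(s)$. Variation of constants gives

$$u(t)-u^*(t)=\int_0^t g(\tau)\,Ru(t-\tau)\,d\tau . \tag{3}$$

Hence $|Ru|\le\varepsilon$ implies $|u-u^*|\le K(p)\,\varepsilon$, where $K(p)=\int_0^\infty|g|$. The function $g$ is a convolution of $n$ exponentials and has Fourier transform $1/p(i\omega)$, so

$$\frac1{\mu(p)}\le K(p)\le\frac1{\lambda_1\cdots\lambda_n}. \tag{4}$$

## 3 Previous Work

The upper bound in Eq. 4 is the one in [1]. The sequel [4] refines it using the whole function $|Ru|$, but still uses only the real parts of the roots. Huseynov et al. [5] give two-sided PINN error estimates whose constants, for linear systems, come from the symmetric part of the matrix.

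In the theory of Hyers–Ulam stability, the product bound is due to Miura, Miyajima and Takahasi [6]. Baias and Popa [7] identified $K(p)$ as the best constant for simple roots, and Boutarfass, EL-Fassi and Oukhtite [8] did so for arbitrary roots. These results express the constant as the integral of the modulus of an exponential sum. Our question is how large that integral can be.

The closest earlier result is the comparison of peak and root-mean-square gains by Boyd and Doyle [9]. In continuous time (see [10] and [11, Lemma 6]), the impulse response of a stable, strictly proper scalar system of degree $n$ has $L_1$ norm at most twice the sum of its Hankel singular values. This is at most $2n$ times the maximum modulus of the transfer function on the imaginary axis, which gives $C_n\le2n$. Products of all-pass factors with widely separated poles are the standard near-extremal examples. We know of no better earlier bound for transfer functions of the form $1/p$.

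We also borrow from network synthesis the embedding of a transfer function in a symmetric lossless $2\times2$ matrix, due to Darlington and Belevitch [12].

## 4 Error Bound Proof and Methodology

We allow $p$ to have any nonzero leading coefficient. The product $K(p)\mu(p)$ is unchanged when $p$ is multiplied by a nonzero constant. Both $K(p)$ and $\mu(p)$ are unchanged by the rescaling of time $p(s)\mapsto p(cs)$, $c>0$.

Let $C_n^{\mathbb R}$ and $C_n^{\mathbb C}$ be the suprema of $K(p)\mu(p)$ over stable polynomials of degree $n$ with real and complex coefficients, respectively.

### 4.1 Networks That Approach the Optimal Constant

We first check that restricting $u$ to networks does not lower the best constant. It follows that $C_n^{\mathbb R}$ and $C_n^{\mathbb C}$ are the optimal factors in Eq. 1.

**Proposition 1.** Fix a stable $p$, a forcing $f$, initial data, $\varepsilon>0$ and $K'<K(p)$. There are $T>0$ and a tanh network with one hidden layer such that the function in Eq. 2 satisfies

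$$\max_{[0,T]}|Ru|\le\varepsilon,\qquad |u(T)-u^*(T)|>K'\varepsilon .$$

The output weights are real if the data are real, and complex otherwise.

**Proof.** Choose $T$ with $\int_0^T|g|>K'$, and put

$$r(t)=\varepsilon\,\frac{\overline{g(T-t)}}{|g(T-t)|+\delta}.$$

For small $\delta>0$, the function $\tilde u=u^*+g*r$ has the right initial data and satisfies both inequalities strictly.

Approximate $\tilde u^{(n)}$ uniformly by a polynomial and integrate $n$ times. This approximates $\tilde u$ in $C^n[0,T]$ by a function of the form in Eq. 2, with a polynomial in place of $\mathrm{NN}$. Tanh networks with one hidden layer are dense in $C^n[0,T]$ [13], so we may replace that polynomial by a network. Both strict inequalities survive sufficiently close approximation. ∎

### 4.2 Higher-Order Linear ODE with Complex Coefficients

Both scalar upper bounds rest on the following envelope for the Green function. It is constructed in Appendix A.

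**Lemma 1.** Let $p$ be stable of degree $n$, with $\mu(p)=1$. There is a smooth nonincreasing function $E\ge0$ on $[0,\infty)$ with the following properties.

a) $\int_0^\infty E=n$.

b) $\int_t^\infty|g|^2\le E(2t)$ for all $t\ge0$.

c) For each $t_1\ge0$ there is $\rho\in L_1(\mathbb R)$ such that $\|\rho\|_1\le E(t_1)$ and

$$g(t)=\int_{\mathbb R}e^{i\omega t}\rho(\omega)\,d\omega\qquad\text{for all }t\ge t_1 .$$

**Proposition 2.** Every stable $p$ of degree $n$ satisfies $K(p)\le n/\mu(p)$.

**Proof.** Normalize $\mu(p)=1$. Lemma 1c with $t_1=t$ gives $|g(t)|\le E(t)$. Now integrate and use Lemma 1a. ∎

### 4.3 Higher-Order Linear ODE with Real Coefficients

**Proposition 3.** With $C_0=1.5\times10^5$, every stable real $p$ of degree $n$ satisfies

$$K(p)\le\Big(\frac{2n}{\pi}+C_0\Big)\frac1{\mu(p)} .$$

A real Green function is a superposition of cosines, and the mean of $|\cos|$ is $2/\pi$. We can gain this factor on time scales at which $g$ oscillates rapidly. The main task is to show that all the other time scales together cost only a constant.

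Normalize $\mu(p)=1$, with positive leading coefficient. Then all coefficients of $p$ are positive, and $p(0)\ge1$. Rescale time so that $p(1)=3p(0)$. Define

$$v(t)=\int_0^tg,\qquad \eta(T)=\min_{c\in\mathbb R}\frac1T\int_T^{3T}|v(t)-c|\,dt .$$

Thus $\eta(T)$ measures the non-oscillating part of $g$ at time scale $T$.

**Lemma 2.** For every $T>0$,

$$\int_T^{2T}|g|\le\frac2\pi\int_T^{2T}E+13\,\eta(T)^{1/5}.$$

**Proof.** Write $b=\int_T^{2T}E$ and $\eta=\eta(T)$. Since $E(2T)\le b/T$, Lemma 1b and the Cauchy–Schwarz inequality give

$$\int_J|g|\le\sqrt{b|J|/T}\qquad\text{for every interval }J\subseteq[T,2T]. \tag{5}$$

If $b\ge\pi^2/4$, then $\sqrt b\le2b/\pi$ and we are done. Assume $b<\pi^2/4$. If $\eta\ge1$, Eq. 5 again suffices. If $\eta=0$, then $g$ vanishes on $[T,2T]$. So assume $0<\eta<1$, and set

$$N=\lceil\eta^{-2/5}\rceil\ge2,\qquad \ell=T/N,\qquad \tau=T/N^2 .$$

Divide $[T,2T]$ into the subintervals $J_j=[T+j\ell,\,T+(j+1)\ell]$, $0\le j<N$. By Eq. 5, the set $J_0\cup J_1$ contributes at most $\sqrt{2b/N}$.

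On the remaining subintervals, write $g=(g-\varphi*g)+\varphi*g$, where $\varphi(t)=\tau^{-1}(1-|t|/\tau)_+$. The Fourier transform of this kernel satisfies

$$\hat\varphi(\omega)=\Big(\frac{\sin(\omega\tau/2)}{\omega\tau/2}\Big)^2\in[0,1],\qquad 1-\hat\varphi(\omega)\le\int\varphi(t)|\omega t|\,dt=\frac{|\omega|\tau}{3}. \tag{6}$$

Fix $j\ge2$ and apply Lemma 1c with $t_1=T+(j-1)\ell$. For $t\in J_j$ we have $t-\tau\ge t_1$. Since $g$ is real, it follows that

$$(g-\varphi*g)(t)=\int\big(1-\hat\varphi(\omega)\big)\,|\rho(\omega)|\cos\big(\omega t+\arg\rho(\omega)\big)\,d\omega .$$

Covering $J_j$ by half-periods shows that, for all $\theta$ and all $\omega\ne0$,

$$\int_{J_j}|\cos(\omega t+\theta)|\,dt\le\frac{2\ell}\pi+\frac2{|\omega|}.$$

Together with Eq. 6 and the monotonicity of $E$, this yields

$$\int_{J_j}|g-\varphi*g|\le\Big(\frac{2\ell}\pi+\tau\Big)E(t_1)\le\Big(\frac2\pi+\frac1N\Big)\int_{J_{j-2}}E .$$

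For the second term, $\varphi*g=\varphi'*(v-c)$ for every constant $c$, and $\|\varphi'\|_1=2/\tau$. Hence

$$\int_{T+2\ell}^{2T}|\varphi*g|\le\frac2\tau\,T\eta=2N^2\eta .$$

Adding the three contributions and using $b+\sqrt{2b}<5$, we obtain

$$\int_T^{2T}|g|\le\frac{2b}\pi+5N^{-1/2}+2N^2\eta .$$

The claim follows from $\eta^{-2/5}\le N\le2\eta^{-2/5}$. ∎

The next lemma is proved in Appendix B. Its bound is independent of the degree.

**Lemma 3.** Under the normalizations above, $\sum_{k\in\mathbb Z}\eta(2^k)^{1/5}\le1.1\times10^4$.

**Proof of Proposition 3.** Sum Lemma 2 over $T=2^k$, $k\in\mathbb Z$, and apply Lemmas 1a and 3. ∎

### 4.4 Lower Bounds from Lightly Damped Equations

**Proposition 4.** For $n\ge2$,

a) $C_n^{\mathbb R}\ge\frac4\pi\lfloor n/2\rfloor$;

b) $C_n^{\mathbb C}\ge n-2+\frac4\pi$.

**Proof.** We choose damping rates that give all resonance peaks the same height. We then choose frequencies that make the resonances decay on different time scales.

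*Equal peaks.* Fix distinct real numbers $\nu_1,\dots,\nu_n$, and put

$$d_k=\prod_{j\ne k}|\nu_k-\nu_j|,\qquad p_\delta(s)=\prod_{k=1}^n\Big(s+\frac\delta{d_k}-i\nu_k\Big).$$

Let $\delta\to0$. If $|\omega-\nu_k|\le\sqrt\delta$ for some $k$, then

$$|p_\delta(i\omega)|\ge\frac{\delta}{d_k}\prod_{j\ne k}|\omega-\nu_j|\ge(1-o(1))\,\delta .$$

For all other $\omega$ we have $|p_\delta(i\omega)|\ge\sqrt\delta\,(\Delta/2)^{n-1}$, where $\Delta$ is the smallest gap between the $\nu_k$. Therefore $\mu(p_\delta)\ge(1-o(1))\delta$.

The residue of $1/p_\delta$ at its $k$-th pole tends to $\prod_{j\ne k}(i\nu_k-i\nu_j)^{-1}$, which we write as $e^{i\theta_k}/d_k$. Let $\psi_d(x)=d^{-1}e^{-x/d}$. Partial fractions and the substitution $x=\delta t$ give

$$K(p_\delta)\mu(p_\delta)\ge\int_0^\infty\Big|\sum_{k=1}^n\psi_{d_k}(x)\,e^{i(\nu_kx/\delta+\theta_k)}\Big|\,dx-o(1). \tag{7}$$

*Separated time scales.* Suppose that $|F_k|\le2\psi_{a_k}$ for $1\le k\le m$, where $a_{k+1}\ge w^2a_k$ and $w>1$. Then

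$$\Big\|\sum_kF_k\Big\|_1\ge\sum_k\|F_k\|_1-\frac{8m}w . \tag{8}$$

Indeed, the intervals $(a_k/w,\,wa_k)$ are disjoint, and the part of $F_k$ outside its interval has norm at most $2(w^{-1}+e^{-w})\le4/w$.

*Real coefficients.* For $n=2m$, take the frequencies $\pm M,\dots,\pm M^m$, where $M>1$. Then $p_\delta$ is the real polynomial

$$p_\delta(s)=\prod_{k=1}^m\Big(\big(s+\delta/d_k\big)^2+M^{2k}\Big),\qquad d_k=2M^k\prod_{\substack{1\le j\le m\\ j\ne k}}|M^{2k}-M^{2j}| . \tag{9}$$

The terms of Eq. 7 combine in conjugate pairs into

$$F_k(x)=2\psi_{d_k}(x)\cos(M^kx/\delta+\theta_k).$$

Since $|\cos|$ has mean $2/\pi$, we have $\|F_k\|_1\to4/\pi$ as $\delta\to0$. As $M\to\infty$, Eq. 9 gives $d_{k+1}/d_k\sim M^{2k-1}\to\infty$. Letting first $\delta\to0$ and then $M\to\infty$ in Eqs. 7 and 8 gives $C_{2m}^{\mathbb R}\ge4m/\pi$.

For $n=2m+1$, multiply the polynomial by $1+s/\Lambda$. This does not decrease $\mu$. It replaces $g$ by $g*\psi_{1/\Lambda}$, which tends to $g$ in $L_1$ as $\Lambda\to\infty$. This proves a).

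*Complex coefficients.* Take $\nu_k=M^k$ for $1\le k\le n$. Then $d_{k+1}/d_k\sim M^{k-1}$, so the scales $d_2,\dots,d_n$ separate while $d_2/d_1\to1$.

Replace $\psi_{d_1}$ by $\psi_{d_2}$ in Eq. 7. The resulting error tends to zero as $M\to\infty$, uniformly in $\delta$. The sum of the first two terms now has modulus

$$2\psi_{d_2}(x)\,\Big|\cos\frac{(\nu_2-\nu_1)x/\delta+\theta_2-\theta_1}{2}\Big|,$$

so its norm tends to $4/\pi$ as $\delta\to0$. Each of the other $n-2$ terms has norm $1$. Eq. 8, with the same order of limits, proves b). ∎

### 4.5 System of First-Order Linear ODEs with Constant Coefficients

Consider $\mathbf u'+A\mathbf u=\mathbf f$ with exact initial data, where all eigenvalues of $A\in\mathbb C^{n\times n}$ have positive real part. Fix a norm on $\mathbb C^n$ and use the induced matrix norm. Let $1/\mu(A)=\sup_\omega\|(i\omega+A)^{-1}\|$, and let $K(A)$ be the best time-independent constant between the largest residual and the error.

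**Proposition 5.**

a) In every norm, $K(A)\le\int_0^\infty\|e^{-tA}\|\,dt\le2n/\mu(A)$.

b) For $n\ge2$ and every $\ell^\alpha$ norm, $1\le\alpha\le\infty$, the supremum of $K(A)\mu(A)$ over real $A$ is at least $2n-3$.

**Proof.** a) The first inequality follows from variation of constants. For the second, we adapt the argument behind the Hankel bound [9–11].

Let $V\subset L_2(0,\infty)$ be the solution space of $\chi(d/dt)y=0$, where $\chi(s)=\det(s+A)$. It has dimension $n$, is invariant under the shifts $y\mapsto y(\cdot+a)$, and contains the entries of $e^{-tA}$. Take an orthonormal basis $\phi_1,\dots,\phi_n$ of $V$, and put $k_t(a)=\sum_j\phi_j(t)\overline{\phi_j(a)}$. Then $y(t)=\int_0^\infty y(a)k_t(a)\,da$ for all $y\in V$.

Applying this identity twice, and then Parseval's formula, gives

$$e^{-2tA}=\int_0^\infty\!\!\int_0^\infty e^{-(a+b)A}k_t(a)k_t(b)\,da\,db=\frac1{2\pi}\int_{\mathbb R}(i\omega+A)^{-1}\,\hat k_t(-\omega)^2\,d\omega .$$

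Hence $\|e^{-2tA}\|\le\mu(A)^{-1}\|k_t\|_2^2=\mu(A)^{-1}\sum_j|\phi_j(t)|^2$. Integration over $t$ proves a).

b) Consider

$$F(s)=\frac{M^{n-1}}{M^{n-1}+s}\cdot\frac{M^n}{M^n+s}\cdot\prod_{k=1}^{n-2}\frac{M^k-s}{M^k+s},$$

which satisfies $|F(i\omega)|\le1$. As $M\to\infty$, the modulus of its residue at $-M^k$, divided by $M^k$, tends to $2$ for $k\le n-2$, to $1$ for $k=n-1$, and to $0$ for $k=n$. By Eq. 8, its inverse Laplace transform $\gamma$ satisfies $\|\gamma\|_1\ge2n-3-o(1)$.

Partial fractions give $F(s)=\mathbf c^T(s+A_0)^{-1}\mathbf b$, with $A_0$ a real $n\times n$ matrix and $\mathbf b,\mathbf c$ real and nonzero. Moreover, $\mathbf c^T\mathbf b=\lim_{s\to\infty}sF(s)=0$. After a real change of basis we may therefore assume $\mathbf b=\mathbf e_n$ and $\mathbf c=\mathbf e_1$.

Let $A=DA_0D^{-1}$, where $D=\mathrm{diag}(\Lambda,1,\dots,1,\Lambda^{-1})$ and $\Lambda>1$. This multiplies the $(1,n)$ entry of the resolvent by $\Lambda^2$ and every other entry by at most $\Lambda$. For fixed $M$, it follows that $1/\mu(A)\le\Lambda^2+O(\Lambda)$.

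Residuals parallel to $\mathbf e_n$ give $K(A)\ge\Lambda^2\|\gamma\|_1$. Networks approach this value by the proof of Proposition 1, applied to each component. Let $\Lambda\to\infty$ and then $M\to\infty$. ∎

### 4.6 Averaging the Residual for a Tightened Error Bound

Because the envelope is monotone, the largest residual in Proposition 2 can be replaced by its largest backward average. This reduces the effect of short spikes in the past.

**Proposition 6.** For stable $p$ of degree $n$ and exact initial data,

$$|u(t)-u^*(t)|\le\frac{n}{\mu(p)}\,\bar\varepsilon(t),\qquad \bar\varepsilon(t)=\sup_{0<a\le t}\frac1a\int_{t-a}^t|Ru| .$$

**Proof.** Normalize $\mu(p)=1$. Insert $|g(\tau)|\le E(\tau)=\int_\tau^\infty|E'(a)|\,da$ into Eq. 3 and exchange the integrals. The error is then at most $\bar\varepsilon(t)\int_0^\infty a|E'(a)|\,da=n\,\bar\varepsilon(t)$. ∎

## 5 Worked Examples

The following comparisons are analytic and involve no trained networks.

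### 5.1 Damped Oscillator

Let $p(s)=(s+\lambda)^2+1$ with $0<\lambda\le1$. Then $g(t)=e^{-\lambda t}\sin t$, and

$$\mu(p)=2\lambda,\qquad K(p)=\frac{\coth(\pi\lambda/2)}{1+\lambda^2}.$$

| $\lambda$ | Constant in [1] | Proposition 2 | Optimal constant $K(p)$ |
|---|---|---|---|
| $10^{-1}$ | $10^2$ | $10$ | $6.4$ |
| $10^{-2}$ | $10^4$ | $100$ | $63.7$ |
| $10^{-3}$ | $10^6$ | $1000$ | $636.6$ |

### 5.2 Fourth-Order Equation with Two Resonances

After rescaling time, the case $m=2$ of Eq. 9 is

$$p(s)=\big((s+\lambda)^2+1\big)\big((s+\lambda/M)^2+M^2\big).$$

As $\lambda\to0$, we have $\mu(p)\sim2\lambda(M^2-1)$. The constant in [1] is $M^2/\lambda^4$, while that of Proposition 2 is asymptotic to $2/(\lambda(M^2-1))$.

The faster oscillation lasts $M$ times longer than the slower one. A residual can therefore drive the faster mode over a long period, and then drive the slower mode just before the evaluation time. The two errors add, which explains the lower bound $C_4^{\mathbb R}\ge8/\pi$.

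## 6 Conclusion

For stable scalar equations with constant coefficients, the product of decay rates in [1] can be replaced by $\mu(p)$ at the cost of a factor linear in the order. In the worst case this factor is $n+O(1)$ for complex equations and $2n/\pi+O(1)$ for real equations. For first-order systems in an $\ell^\alpha$ norm it is $2n+O(1)$. These leading coefficients cannot be lowered in any bound of the form of Eq. 1 that covers all networks and all times. The bound of [1] remains optimal for real roots, so one should use the smaller of the two bounds.

## 7 Future Work

We have not determined the additive constants. In particular, we do not know whether $C_n^{\mathbb R}=2n/\pi$ for all even $n$, or whether $C_n^{\mathbb C}=n-2+4/\pi$.

Our examples use widely separated time scales, and Proposition 1 places no limit on width. It would be useful to find the optimal factor when the ratio of decay rates or the size of the network is bounded.

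## Appendix A. Proof of Lemma 1

For a polynomial $q$, write $q^\#(s)=\overline{q(-\bar s)}$, so that $q^\#=\bar q$ on the imaginary axis. The polynomial $|p(i\omega)|^2-1$ is nonnegative for real $\omega$ and has degree $2n$. It therefore equals $|q(i\omega)|^2$ for a polynomial $q$ of degree $n$, and $pp^\#=1+qq^\#$. Following [12], set

$$S=\frac1p\begin{pmatrix}q&1\\1&-q^\#\end{pmatrix}.$$

Direct multiplication gives

$$S^{-1}=\frac1{p^\#}\begin{pmatrix}q^\#&1\\1&-q\end{pmatrix},\qquad \det S=-\frac{p^\#}p .$$

Thus $S$ is unitary on the imaginary axis, and $S^{-1}$ has no poles in $\operatorname{Re}s\le0$.

Write $S(s)=S_\infty+\int_0^\infty e^{-st}h(t)\,dt$. The entries of $h$ are exponentially decaying exponential polynomials, and both off-diagonal entries equal $g$. With $\|\cdot\|_F$ the Frobenius norm, define

$$E(t)=\frac12\int_{t/2}^\infty\|h(\tau)\|_F^2\,d\tau .$$

**Proof of a).** We have $\int_0^\infty E=\int_0^\infty t\|h(t)\|_F^2\,dt$, and $th(t)$ has Laplace transform $-S'(s)$. Parseval's formula and $\int_{\mathbb R}S'(i\omega)\,d\omega=0$ give

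$$\int_0^\infty E=-\frac1{2\pi}\int_{\mathbb R}\operatorname{tr}\big((S-S_\infty)^*S'\big)\,d\omega=-\frac1{2\pi}\int_{\mathbb R}\operatorname{tr}\big(S^{-1}S'\big)\,d\omega .$$

The last trace is the logarithmic derivative of $\det S=-p^\#/p$. Hence

$$\int_0^\infty E=\frac1{2\pi}\sum_{k=1}^n\int_{\mathbb R}\frac{2\lambda_k\,d\omega}{\lambda_k^2+(\omega+\omega_k)^2}=n .$$

**Proof of b).** This follows from $\|h\|_F^2\ge2|g|^2$.

**Proof of c).** Let $a=t_1/2$, and define

$$S_a(s)=\int_0^\infty e^{-st}h(a+t)\,dt,\qquad B_a(s)=e^{sa}S_\infty+\int_0^ae^{s(a-t)}h(t)\,dt .$$

Then $S_a$ is rational and vanishes at infinity, $B_a$ is entire and bounded on $\operatorname{Re}s\le0$, and $S_a=e^{sa}S-B_a$. The function

$$W=S^{-1}S_a=e^{sa}I-S^{-1}B_a$$

is rational and vanishes at infinity, by the first expression. It has no poles in $\operatorname{Re}s\le0$, by the second.

Consequently, $B_aW$ lies in the Hardy space $H^2$ of the left half-plane. By the Paley–Wiener theorem, its inverse Fourier transform vanishes for $t>0$. Now

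$$S_aS^{-1}S_a=(e^{sa}S-B_a)W=e^{sa}S_a-B_aW,$$

and the inverse Fourier transform of $e^{sa}S_a$ equals $h(2a+t)$ for $t>0$. It follows that

$$h(t_1+t)=\frac1{2\pi}\int_{\mathbb R}e^{i\omega t}\,(S_aS^{-1}S_a)(i\omega)\,d\omega .$$

The integrand is $O(\omega^{-2})$, so both sides are continuous and the identity holds for every $t\ge0$.

Let $P=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, so that $g=\frac12\operatorname{tr}(Ph)$. The required representation holds with

$$\rho(\omega)=\frac{e^{-i\omega t_1}}{4\pi}\operatorname{tr}\big(PS_aS^{-1}S_a\big)(i\omega).$$

Since $P$ and $S(i\omega)$ are unitary, the Cauchy–Schwarz inequality gives $|\rho(\omega)|\le\|S_a(i\omega)\|_F^2/(4\pi)$. By Plancherel's theorem, $\|\rho\|_1\le\frac12\int_a^\infty\|h\|_F^2=E(t_1)$. ∎

## Appendix B. Proof of Lemma 3

Recall that $p$ has positive coefficients, $\mu(p)=1$ and $p(1)=3p(0)\ge3$. Comparing linear factors also shows that $|p(\sigma+i\omega)|\ge|p(i\omega)|\ge1$ for $\sigma\ge0$.

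### B.1 Large Times

For $|\omega|\le1$, positivity of the coefficients gives

$$|p(i\omega)-p(0)|\le|\omega|\,(p(1)-p(0))=2|\omega|\,p(0).$$

Hence $|1/p(i\omega)-1/p(0)|\le2\min(|\omega|,1)$ for all real $\omega$.

The function $v-1/p(0)$ decays exponentially and has Laplace transform $(1/p(s)-1/p(0))/s$. By Plancherel's theorem, its squared $L_2$ norm is at most $8/\pi$. The Cauchy–Schwarz inequality then gives $\eta(T)\le3T^{-1/2}$. Therefore

$$\sum_{k\ge0}\eta(2^k)^{1/5}\le\frac{3^{1/5}}{1-2^{-1/10}}<20 . \tag{10}$$

### B.2 An Inequality for Stable Real Polynomials

We claim that, for $\sigma>0$ and real $x$,

$$|p(\sigma+i\sigma x)|\;p\big(\sigma(1+x^2)\big)\ge p(\sigma)^2 . \tag{11}$$

It suffices to check this for each real irreducible factor. It is immediate for positive constants and for factors $s+\lambda$ with $\lambda>0$.

Consider $Q(s)=s^2+2\lambda s+\beta$ with $\lambda,\beta>0$. Put $\omega=\sigma x$, $\sigma'=\sigma(1+x^2)$ and $Q_0=Q(\sigma)$. Then

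$$Q(\sigma+i\omega)=Q_0-\omega^2+2i\omega(\sigma+\lambda),\qquad Q(\sigma')\ge Q_0+\sigma'^2-\sigma^2\ge Q_0+2\omega^2 .$$

If $Q_0\ge2\omega^2$, the real part gives

$$|Q(\sigma+i\omega)|\,Q(\sigma')\ge(Q_0-\omega^2)(Q_0+2\omega^2)=Q_0^2+\omega^2(Q_0-2\omega^2)\ge Q_0^2 .$$

If $Q_0<2\omega^2$, the imaginary part and $Q(\sigma')\ge\sigma'^2$ give

$$|Q(\sigma+i\omega)|\,Q(\sigma')\ge2\sigma^4|x|(1+x^2)^2\ge4\sigma^4x^4>Q_0^2 .$$

This proves Eq. 11.

### B.3 Small Times

Let $T=1/\sigma$ with $\sigma>1$, and take $c=0$ in the definition of $\eta$. The Laplace transform of $v$ is $1/(sp(s))$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\eta(1/\sigma)^2\le2e^6\sigma\int_0^\infty e^{-2\sigma t}v(t)^2\,dt=e^6Z(\sigma), \tag{12}$$

where

$$Z(\sigma)=\frac1\pi\int_{\mathbb R}\frac{dx}{(1+x^2)\,|p(\sigma+i\sigma x)|^2}.$$

The function $L(\sigma)=\log p(\sigma)$ increases strictly to infinity, and $L(1)>1$. Define $1=\sigma_0<\sigma_1<\cdots$ by $L(\sigma_j)=(3/2)^jL(1)$. Fix $j$ and $\sigma\in(\sigma_j,\sigma_{j+1}]$. We estimate $Z(\sigma)$ in two ways.

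*First estimate.* The function $\log|p|$ is nonnegative and harmonic in the right half-plane. Harnack's inequality for the half-plane gives

$$\log|p(\sigma+i\sigma x)|\ge\frac{\sqrt{4+x^2}-|x|}{\sqrt{4+x^2}+|x|}\,L(\sigma)\ge\frac{L(\sigma)}{(1+|x|)^2}.$$

Using $1+x^2\ge(1+|x|)^2/2$ and substituting $y=1/(1+|x|)$, we obtain

$$Z(\sigma)\le\frac4\pi\int_0^1e^{-2L(\sigma)y^2}\,dy\le L(\sigma)^{-1/2}\le(2/3)^{j/2}. \tag{13}$$

*Second estimate.* Suppose that $\sigma(1+x^2)\le\sigma_{j+1}$. Then

$$p(\sigma(1+x^2))\le p(\sigma_{j+1})=p(\sigma_j)^{3/2}\le p(\sigma)^{3/2}.$$

Eq. 11 and positivity of the coefficients now give

$$|p(\sigma+i\sigma x)|^2\ge p(\sigma)\ge\sigma\,(p(1)-p(0))\ge\sigma .$$

For the remaining $x$ we use $|p|\ge1$. Under the probability measure $dx/(\pi(1+x^2))$, these $x$ have measure $\frac2\pi\arcsin\sqrt{\sigma/\sigma_{j+1}}\le\sqrt{\sigma/\sigma_{j+1}}$. Thus

$$Z(\sigma)\le\sigma^{-1}+(\sigma/\sigma_{j+1})^{1/2}. \tag{14}$$

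*Summation.* Multiplying Eqs. 13 and 14 gives

$$Z(\sigma)^2\le\sigma^{-1}+(2/3)^{j/2}(\sigma/\sigma_{j+1})^{1/2}.$$

By Eq. 12 and the subadditivity of $y\mapsto y^{1/20}$,

$$\eta(1/\sigma)^{1/5}\le e^{3/5}\Big(\sigma^{-1/20}+(2/3)^{j/40}(\sigma/\sigma_{j+1})^{1/40}\Big).$$

Sum over $\sigma=2,4,8,\dots$. Within each interval $(\sigma_j,\sigma_{j+1}]$, the ratios $\sigma/\sigma_{j+1}$ form a geometric progression with ratio $2$ and are at most $1$. Hence

$$\sum_{k<0}\eta(2^k)^{1/5}\le e^{3/5}\left(\frac1{2^{1/20}-1}+\frac1{\big(1-(2/3)^{1/40}\big)\big(1-2^{-1/40}\big)}\right)<1.07\times10^4 .$$

Adding Eq. 10 proves the lemma. ∎
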